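\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thrm}{Theorem}
\newtheorem{props}{Proposition}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{defin}{Definition}
\newtheorem{remark}{Remark}

\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\is}{i_s}
\newcommand{\iu}{i_u}

\title{Stabilizing scheduling logic over lossy networks of limited capacity:
a counterexample and a short proof of a corrected theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the main theorem of \citet{dasgupta}, according to which a
contractive cycle on a graph yields a stabilizing periodic schedule for linear
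plants that share a network of limited capacity with at most \(\ell\)
consecutive data losses. The theorem is false as stated, so it has no proof at
full strength: for every \(\ell\geq1\) we give two scalar plants that satisfy its
hypothesis and that no scheduling logic stabilizes. The contractivity inequality
lacks one term. With that term restored, we prove exponential stability under the
same schedule in a few lines, using one Lyapunov-like function per plant and no
count of switches. The corrected hypothesis is stronger than the original one,
but it is the weakest possible among hypotheses that involve the plants only
through the same Lyapunov scalars, plants of any dimension being allowed. We also
determine exactly when a cycle satisfying it exists.
\end{abstract}

\section{Introduction}\label{s:intro}
In a Networked Control System (NCS), several feedback loops are closed over one
communication network. If there are \(N\) plants and only \(M<N\) channels, a
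\emph{scheduling logic} has to decide which plants are served at each instant. If
the channels also lose data, a plant can run in open loop for two reasons: it is
not scheduled, or it is scheduled and its control input does not arrive. A
stability condition must account for both.

Lyapunov-based sufficient conditions for the existence of stabilizing schedules
were given by \citet{hristu}, \citet{lin} and \citet{dai}, among others. For
lossless channels, \citet{kq} obtained periodic schedules from \(T\)-contractive
cycles on a graph, using two Lyapunov-like functions per plant, and
\citet{jamming} studied scheduling under jamming. \citet{dasgupta} adapted the
cycle method to channels that lose at most \(\ell\) consecutive packets. Theorem~1
of that paper asserts that a \emph{contractive cycle} gives a periodic logic under
which all plants are globally asymptotically stable for all such losses. The
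argument offered for it counts the time spent in each mode and the switches in
each direction, estimates complete and incomplete periods separately, and builds a
decreasing envelope for the resulting bound. We know of no other proof of this
assertion, and of no earlier correction.

Our aim was a simpler proof of that theorem. This aim cannot be met for the
statement as printed, and we prove the following instead. (a) The statement is
false, already for two scalar plants and one channel; even its assertion that
\emph{some} stabilizing logic exists fails (Proposition~\ref{p:counter}). (b) Once
the open-loop steps caused by losses are added to the contractivity inequality,
the whole conclusion holds, with exponential decay and a short proof
(Theorem~\ref{t:main}). (c) No weaker condition on the same Lyapunov scalars
suffices for plants of all dimensions, either for the given periodic logic or for
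the existence of any stabilizing logic (Theorem~\ref{t:sharp}).

Three ingredients are borrowed. Bounding one Lyapunov function by a separate
factor for each kind of event, and then counting events, is the method of
\citet{hassibi}, applied to packet dropouts by \citet{zhang}. The count of
delivered packets is the pigeonhole observation in \citet[Lemma~1]{dasgupta},
which we reprove. The cycle in (c) is built by the wrap-around rule of
\citet{mcnaughton}. None of our proofs depends on a cited result.

Sections~\ref{s:prob} and~\ref{s:prelim} fix the model and recall the assertion
under study. Section~\ref{s:main} states the results, Section~\ref{s:num} applies
them to a numerical example, and Section~\ref{s:concl} concludes. The two theorems
are proved in Section~\ref{s:proofs}.

\emph{Notation.} We write \(\N=\{1,2,\ldots\}\) and \(\N_0=\N\cup\{0\}\). The
Euclidean norm is \(\norm{\cdot}\), the extreme eigenvalues of a symmetric matrix
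\(P\) are \(\lambda_{\min}(P)\) and \(\lambda_{\max}(P)\), and \(a\%b\) is the
remainder of \(a\) on division by \(b\).

\section{Problem statement}\label{s:prob}
The model is that of \citet[Section~2]{dasgupta}. Fix integers \(0<M<N\) and
\(\ell\geq1\). An NCS consists of plants
\begin{equation}\label{e:plants}
  x_i(t+1)=A_ix_i(t)+B_iu_i(t),\qquad x_i(t)\in\R^{d_i},\quad t\in\N_0,\quad
  i=1,\ldots,N,
\end{equation}
with given gains \(K_i\) such that \(A_i+B_iK_i\) is Schur stable and \(A_i\) is
not.

A \emph{scheduling logic} \(\gamma\) assigns to each \(t\in\N_0\) a vector
\(\gamma(t)\) of \(M\) distinct plants, the \(j\)-th of which uses channel \(j\).
The signal \(\kappa_j\colon\N_0\to\{0,1\}\) equals \(1\) when channel \(j\) loses
its packet. It is \emph{admissible}, written \(\kappa_j\in\mathcal D(\ell)\), if it
never equals \(1\) at \(\ell+1\) consecutive instants. If plant \(i\) uses a channel
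\(j\) at time \(t\) and \(\kappa_j(t)=0\), then \(u_i(t)=K_ix_i(t)\), and we speak of a
\emph{closed-loop step}. In every other case, including that of a lost packet,
\(u_i(t)=0\).

\begin{defin}
For a given logic and given loss signals, plant \(i\) is \emph{globally
asymptotically stable} (GAS) if some class \(\mathcal{KL}\) function \(\beta_i\)
satisfies \(\norm{x_i(t)}\leq\beta_i(\norm{x_i(0)},t)\) for all \(x_i(0)\) and \(t\).
A logic is \emph{stabilizing} if every plant is GAS for all
\(\kappa_1,\ldots,\kappa_M\in\mathcal D(\ell)\).
\end{defin}

It will not matter whether \(\beta_i\) may depend on the loss signals. Our
stability bounds are uniform in them, and our instability results use a single
admissible signal on all channels, namely
\begin{equation}\label{e:kstar}
  \kappa^*(t)=\begin{cases}0,& t\%(\ell+1)=0,\\ 1,&\text{otherwise.}\end{cases}
\end{equation}
A \emph{frame} is a block of \(\ell+1\) consecutive instants that starts at a
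multiple of \(\ell+1\).

\section{Preliminaries}\label{s:prelim}
\subsection{Switched system modelling}
Plant \(i\) evolves by \(A_{\is}=A_i+B_iK_i\) at closed-loop steps and by
\(A_{\iu}=A_i\) at all other steps. Let \(D_i(t)\) be the number of its closed-loop
steps among the instants \(0,\ldots,t-1\).

Let \(\Lambda\) be a list of scalars \(0<\lambda_{\is}<1<\lambda_{\iu}\) and
\(\mu_{\is\iu},\mu_{\iu\is}\geq1\), \(i=1,\ldots,N\), and put \(\mu_{pp}=1\). We say
that an NCS \emph{admits} \(\Lambda\) if, for each \(i\), there are quadratic forms
\(V_p(\zeta)=\zeta^\top P_p\zeta\), with \(P_p\) symmetric and positive definite,
such that
\begin{equation}\label{e:lyap}
  V_p(A_p\zeta)\leq\lambda_pV_p(\zeta),\qquad V_q(\zeta)\leq\mu_{pq}V_p(\zeta),
  \qquad \zeta\in\R^{d_i},\quad p,q\in\{\is,\iu\}.
\end{equation}
These are the inequalities of \citet[Facts~1 and~2]{dasgupta}. We abbreviate
\[
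  \rho_i=\mu_{\is\iu}\,\lambda_{\is}\,\mu_{\iu\is}.
\]

\subsection{Graph theoretic representation of the NCS}
Let \(\mathcal G\) be the complete directed graph on the \(M\)-element subsets of
\(\{1,\ldots,N\}\). By a \emph{cycle} \(c\) we mean a list of \(n\geq2\) distinct
vertices \(v_0,\ldots,v_{n-1}\) together with \emph{\(T\)-factors} \(T_{v_k}\in\N\).
Set
\[
  T=\sum_{k=0}^{n-1}T_{v_k},\qquad S_i=\sum_{k\,:\,i\in v_k}T_{v_k},\qquad
  \Gamma=(\ell+1)T.
\]
The logic \(\gamma_c\) schedules the plants of \(v_0\), listed in increasing order,
for \(T_{v_0}\) frames, then those of \(v_1\) for \(T_{v_1}\) frames, and so on,
repeating with period \(\Gamma\). It is the output of
\citet[Algorithm~1]{dasgupta}.

\begin{defin}
A cycle \(c\) is \emph{contractive} if, for all \(i\),
\begin{equation}\label{e:old}
  \overline Z_i(c):=S_i\ln\rho_i+(\ell+1)(T-S_i)\ln\lambda_{\iu}<0.
\end{equation}
It is \emph{fully contractive} if, for all \(i\),
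\begin{equation}\label{e:new}
  Z_i(c):=\overline Z_i(c)+\ell S_i\ln\lambda_{\iu}
         =S_i\ln\rho_i+(\Gamma-S_i)\ln\lambda_{\iu}<0.
\end{equation}
\end{defin}

Inequality \eqref{e:old} is inequality (8) of \citet{dasgupta} with its terms
collected. There, a vertex containing \(i\) contributes
\((-\abs{\ln\lambda_{\is}}+\ln\mu_{\is\iu}+\ln\mu_{\iu\is})T_{v_k}\), and any other
vertex contributes \((\ell+1)T_{v_k}\ln\lambda_{\iu}\); compare (11) of that paper.
Its Theorem~1 therefore reads as follows.

\begin{quote}
\textbf{Assertion} \citep[Theorem~1]{dasgupta}. If an NCS admits \(\Lambda\) and
\(c\) is a contractive cycle, then a stabilizing logic exists, and \(\gamma_c\) is
one.
\end{quote}

\section{Main results}\label{s:main}
Both conclusions of the assertion fail.

\begin{props}\label{p:counter}
Let \(\ell\geq1\), \(N=2\), \(M=1\) and \(b=2^{1-\ell}/5\). The NCS with scalar plants
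\(A_i=2\), \(B_i=1\), \(K_i=b-2\), \(i=1,2\), admits a list \(\Lambda\) for which there
is a contractive cycle, but it has no stabilizing scheduling logic.
\end{props}
\begin{proof}
Here \(A_{\is}=b\in(0,1)\) and \(A_{\iu}=2\). With
\(V_{\is}(\zeta)=V_{\iu}(\zeta)=\zeta^2\), \eqref{e:lyap} holds for
\(\lambda_{\is}=b^2\), \(\lambda_{\iu}=4\) and \(\mu_{\is\iu}=\mu_{\iu\is}=1\). The
cycle \(\{1\},\{2\}\) with unit \(T\)-factors has
\[
  \overline Z_i(c)=\ln\bigl(b^2\,4^{\ell+1}\bigr)=\ln(16/25)<0,\qquad i=1,2.
\]
Now take any logic, the loss signal \(\kappa^*\), and \(x_1(0)=x_2(0)=1\). At the
first instant of a frame, one state is multiplied by \(b\) and the other by \(2\).
At each of the other \(\ell\) instants both are doubled. Every frame thus
multiplies \(x_1x_2\) by \(2b\cdot4^\ell=2^{\ell+2}/5\geq8/5\), so the two states
cannot both tend to \(0\).
\end{proof}

The proof applies to every sequence of scheduling decisions, so access to the
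states or to acknowledgements would not help the scheduler.

\begin{remark}
The error in \citet[Section~8.1]{dasgupta} lies in the estimate over complete
periods, which allows plant \(i\) only \((\ell+1)(T-S_i)\) open-loop steps per
period. These are the steps at which it is not scheduled. Up to \(\ell S_i\) more
occur when it is scheduled and its packet is lost, and they give the additional
term in \eqref{e:new}.
\end{remark}

Restoring this term recovers the whole conclusion, for the same logic.

\begin{thrm}\label{t:main}
Suppose that an NCS admits \(\Lambda\) and that \(c\) is a fully contractive cycle.
Then \(\gamma_c\) is stabilizing. More precisely, there are constants \(C_i\) such
that, under \(\gamma_c\), for all admissible loss signals and all initial states,
\begin{equation}\label{e:ges}
  \norm{x_i(t)}\leq C_i\,e^{Z_i(c)\,t/(2\Gamma)}\norm{x_i(0)},
  \qquad t\in\N_0,\quad i=1,\ldots,N.
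\end{equation}
\end{thrm}

The proof, in Section~\ref{ss:main}, measures the state by the open-loop function
\(V_{\iu}\) at all times, even when the loop is closed. The order of the steps is
then irrelevant, and only the number of delivered packets has to be estimated.

\subsection{On the optimality and design of a fully contractive cycle}
One may ask whether a smaller correction would do. The next theorem shows that
none does, for any values of the scalars. When \(\rho_i<\lambda_{\iu}\), define
\begin{equation}\label{e:f}
  f_i=\frac{(\ell+1)\ln\lambda_{\iu}}{\ln(\lambda_{\iu}/\rho_i)},
  \qquad\text{so that}\qquad
  Z_i(c)=(Tf_i-S_i)\ln(\lambda_{\iu}/\rho_i).
\end{equation}
Thus \eqref{e:new} says that the share \(S_i/T\) of time given to plant \(i\) exceeds
\(f_i\).

\begin{thrm}\label{t:sharp}
Fix \(0<M<N\), \(\ell\geq1\) and \(\Lambda\), and consider all NCSs that admit
\(\Lambda\), with arbitrary state and input dimensions.
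\begin{enumerate}
\item[(a)] For a cycle \(c\), the logic \(\gamma_c\) is stabilizing for all these
NCSs if and only if \(c\) is fully contractive.
\item[(b)] The following are equivalent:
  \begin{enumerate}
  \item[(i)] a fully contractive cycle exists;
  \item[(ii)] each of these NCSs has a stabilizing logic, which may depend on the
  NCS and need not be periodic;
  \item[(iii)] \(\rho_i\lambda_{\iu}^{\ell}<1\) for all \(i\), and
  \(\sum_{i=1}^Nf_i<M\).
  \end{enumerate}
  When they hold, the cycle in (i) can be chosen with at most \(N\) vertices.
\end{enumerate}
\end{thrm}

The proof, in Section~\ref{ss:sharp}, constructs the cycle explicitly. Condition
(iii) is in the spirit of the sufficient schedulability conditions of
\citet{hristu} and \citet{lin}. The necessity statements concern the class of
systems described by \(\Lambda\); a particular member of the class may be
stabilizable when (iii) fails.

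\subsection{Sufficient conditions for the existence of a stabilizing logic}
The NCS of Proposition~\ref{p:counter} also meets the hypotheses of
\citet[Propositions~1 and~2]{dasgupta}, so these do not guarantee a stabilizing
logic either. They can be replaced as follows.

\begin{coro}\label{c:suff}
An NCS that admits \(\Lambda\) has a fully contractive cycle, and hence a
stabilizing logic, under either of these conditions:
\begin{enumerate}
\item[(a)] the plants are partitioned into nonempty sets
\(\mathcal P_1,\ldots,\mathcal P_M\), and
\(-\ln\rho_i>\bigl(\abs{\mathcal P_j}(\ell+1)-1\bigr)\ln\lambda_{\iu}\) for all \(j\)
and all \(i\in\mathcal P_j\);
\item[(b)] \(-\ln\rho_i>\bigl(\tfrac NM(\ell+1)-1\bigr)\ln\lambda_{\iu}\) for all
\(i\).
\end{enumerate}
\end{coro}
\begin{proof}
Each condition implies \(\rho_i\lambda_{\iu}^\ell<1\). The first gives
\(f_i<1/\abs{\mathcal P_j}\) and the second gives \(f_i<M/N\). In both cases
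\(\sum_if_i<M\), and Theorem~\ref{t:sharp}(b) applies.
\end{proof}

The uncorrected inequality still protects against shorter runs of losses.

\begin{coro}
Suppose that an NCS admits \(\Lambda\) and that \(c\) satisfies \eqref{e:old}. Let
\(\ell'\) be an integer with \(1\leq\ell'\leq\ell\,(1-\max_iS_i/T)\). Then the logic
built from \(c\) with frames of length \(\ell'+1\) makes every plant GAS for all loss
signals in \(\mathcal D(\ell')\).
\end{coro}
\begin{proof}
The bound on \(\ell'\) gives \((\ell'+1)T-S_i\leq(\ell+1)(T-S_i)\). Hence
\eqref{e:old} implies \eqref{e:new} with \(\ell'\) in place of \(\ell\), and
Theorem~\ref{t:main} applies.
\end{proof}

\section{Numerical example}\label{s:num}
The example of \citet[Section~5]{dasgupta} has \(N=5\), \(M=2\) and \(\ell=2\). We
take the scalars reported there as given, without recomputing them from the
matrices. They lead to the following rounded values.
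\[
\begin{array}{c|ccccc}
 i & 1&2&3&4&5\\\hline
 \lambda_{\iu} & 1.0765&1.2207&1.2434&1.0418&1.0429\\
 \rho_i & 0.6056&0.2150&0.0972&0.7392&0.4049\\
 f_i & 0.384&0.345&0.256&0.358&0.133
\end{array}
\]
The six-vertex cycle used in that paper gives each of plants \(1\) and \(4\) the
share \(1/3\), which is below \(f_1\) and \(f_4\). It is therefore not fully
contractive. This does not show that those particular plants are unstable, but by
Theorem~\ref{t:sharp}(a) the scalars alone cannot certify the schedule.

All \(f_i\) are below \(2/5\), however. So the cycle
\(\{1,2\},\{2,3\},\{3,4\},\{4,5\},\{1,5\}\) with unit \(T\)-factors is fully
contractive, and its logic, of period \(15\), stabilizes every NCS that admits these
scalars.

\section{Concluding remarks}\label{s:concl}
A contractive cycle does not guarantee stability under data losses, whereas a
fully contractive cycle does. The reason is that a delivered packet multiplies
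\(V_{\iu}\) by at most \(\rho_i\), and any other step multiplies it by at most
\(\lambda_{\iu}\). By Theorem~\ref{t:sharp}, a less conservative test must use more
information about the plants than one list \(\Lambda\), for instance their
dimensions or products of their matrices.

\section{Proofs of our results}\label{s:proofs}
\subsection{Proof of Theorem~\ref{t:main}}\label{ss:main}
\begin{proof}
Fix \(i\) and write \(V=V_{\iu}\), \(\lambda=\lambda_{\iu}\), \(\rho=\rho_i\). By
\eqref{e:lyap},
\begin{equation}\label{e:step}
  V(A_{\iu}\zeta)\leq\lambda V(\zeta),\qquad
  V(A_{\is}\zeta)\leq\mu_{\is\iu}V_{\is}(A_{\is}\zeta)
  \leq\mu_{\is\iu}\lambda_{\is}V_{\is}(\zeta)\leq\rho V(\zeta).
\end{equation}
Since \(\lambda>1\) and \(0\leq S_i\leq\Gamma\), inequality \eqref{e:new} forces
\(\rho<1<\lambda\).

In each period there are \(S_i\) frames throughout which plant \(i\) holds a channel,
and a channel cannot lose all \(\ell+1\) packets of a frame. Hence
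\(D_i(t)\geq S_i\lfloor t/\Gamma\rfloor\geq S_i(t/\Gamma-1)\), and for
\(x_i(0)\neq0\), \eqref{e:step} gives
\[
  \frac{V(x_i(t))}{V(x_i(0))}
  \leq\lambda^t\Bigl(\frac\rho\lambda\Bigr)^{D_i(t)}
  \leq\lambda^t\Bigl(\frac\rho\lambda\Bigr)^{S_i(t/\Gamma-1)}
  =\Bigl(\frac\lambda\rho\Bigr)^{S_i}e^{Z_i(c)\,t/\Gamma}.
\]
This yields \eqref{e:ges} with
\(C_i^2=(\lambda/\rho)^{S_i}\lambda_{\max}(P_{\iu})/\lambda_{\min}(P_{\iu})\). As
\(Z_i(c)<0\), the right-hand side of \eqref{e:ges} is a class \(\mathcal{KL}\)
function of \((\norm{x_i(0)},t)\).
\end{proof}

\subsection{Proof of Theorem~\ref{t:sharp}}\label{ss:sharp}
\begin{proof}
Theorem~\ref{t:main} gives the ``if'' part of (a) and the implication
(i)\(\Rightarrow\)(ii). For necessity we build an NCS that attains the bounds
\eqref{e:step} at every step of one trajectory.

\emph{An extremal NCS.} Let \(e_0,\ldots,e_\ell\) be the standard basis of
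\(\R^{\ell+1}\), and let \(R\) be the cyclic shift \(Re_r=e_{(r+1)\%(\ell+1)}\). Put
\[
  A_i=\sqrt{\lambda_{\iu}}\,R,\qquad B_i=I,\qquad
  K_i=\sqrt{\rho_i}\,e_1e_0^\top-A_i .
\]
Then \(A_{\iu}\) has spectral radius \(\sqrt{\lambda_{\iu}}>1\), while
\(A_{\is}=\sqrt{\rho_i}\,e_1e_0^\top\) is nilpotent and hence Schur stable. Take
\[
  V_{\iu}(\zeta)=\norm\zeta^2,\qquad
  V_{\is}(\zeta)=\mu_{\iu\is}\,\zeta_0^2+\mu_{\is\iu}^{-1}\sum_{r=1}^\ell\zeta_r^2 .
\]
The comparison inequalities in \eqref{e:lyap} hold because
\(\mu_{\is\iu}^{-1}\leq\mu_{\iu\is}\). Moreover
\(V_{\iu}(A_{\iu}\zeta)=\lambda_{\iu}V_{\iu}(\zeta)\), and
\[
  V_{\is}(A_{\is}\zeta)=\mu_{\is\iu}^{-1}\rho_i\,\zeta_0^2
  =\lambda_{\is}\mu_{\iu\is}\,\zeta_0^2\leq\lambda_{\is}V_{\is}(\zeta).
\]
So this NCS admits \(\Lambda\).

Start every plant at \(e_0\), use \(\kappa^*\) on every channel, and let the logic be
arbitrary. By induction, \(x_i(t)\) is a positive multiple of \(e_{t\%(\ell+1)}\).
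Indeed, an open-loop step advances the index cyclically by one, and a closed-loop
step can occur only when the index is \(0\), in which case it moves the index to
\(1\). These two kinds of step multiply \(\norm{x_i}^2\) by exactly \(\lambda_{\iu}\)
and \(\rho_i\), respectively. Therefore
\begin{equation}\label{e:exact}
  \norm{x_i(t)}^2=\lambda_{\iu}^{\,t}\,(\rho_i/\lambda_{\iu})^{D_i(t)},
  \qquad t\in\N_0 .
\end{equation}

\emph{The ``only if'' part of (a).} Under \(\gamma_c\) and \(\kappa^*\) we have
\(D_i(m\Gamma)=mS_i\) for \(m\in\N\). So \eqref{e:exact} gives
\(\norm{x_i(m\Gamma)}^2=e^{mZ_i(c)}\), which tends to \(0\) only if \(Z_i(c)<0\).

\emph{(ii)\(\Rightarrow\)(iii).} Run the extremal NCS as above under a stabilizing
logic. Choose \(t=m(\ell+1)\), \(m\in\N\), so large that \(\norm{x_i(t)}<1\) for all
\(i\). By \eqref{e:exact},
\[
  D_i(t)\ln(\lambda_{\iu}/\rho_i)>m(\ell+1)\ln\lambda_{\iu}>0 .
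\]
Hence \(\rho_i<\lambda_{\iu}\) and \(f_i<D_i(t)/m\). Before time \(t\), packets are
delivered at exactly \(m\) instants, each time to \(M\) distinct plants, so
\(D_i(t)\leq m\) and \(\sum_iD_i(t)=mM\). It follows that \(\sum_if_i<M\) and that
\(f_i<1\), which means \(\rho_i\lambda_{\iu}^\ell<1\).

\emph{(iii)\(\Rightarrow\)(i).} By (iii), \(\rho_i<\lambda_{\iu}\) and \(0<f_i<1\).
Choose an integer \(T\geq N/(M-\sum_if_i)\). The integers
\(S_i=\lfloor Tf_i\rfloor+1\) satisfy \(Tf_i<S_i\leq T\) and \(\sum_iS_i\leq MT\).
Since \(NT>MT\), we can increase them, keeping \(S_i\leq T\), until
\(\sum_iS_i=MT\).

Form the list consisting of \(S_1\) copies of \(1\), then \(S_2\) copies of \(2\), and
so on, and write it row by row into an \(M\times T\) array. Two entries of one column
are at least \(T\) places apart in the list, whereas two copies of \(i\) are at most
\(T-1\) places apart. Each column thus consists of \(M\) distinct plants and is a
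vertex of \(\mathcal G\), and plant \(i\) lies in exactly \(S_i\) columns.

Let \(c\) consist of the distinct vertices so obtained, with their multiplicities as
\(T\)-factors. There are at least two of them, because every plant occurs and
\(M<N\). There are at most \(N\), because adjacent columns differ only where the list
changes value, which it does \(N-1\) times. Finally, \(S_i>Tf_i\) and \eqref{e:f}
give \(Z_i(c)<0\) for all \(i\).
\end{proof}

\begin{thebibliography}{9}

\bibitem[Dai et~al.(2009)]{dai}
S.-L. Dai, H. Lin and S.~S. Ge.
A switched system approach to scheduling of networked control systems with
communication constraints.
In \emph{Proc. IEEE Conference on Decision and Control}, 2009.

\bibitem[Dasgupta(2025)]{dasgupta}
A. Dasgupta.
Stabilizing scheduling logic for networked control systems under limited capacity
and lossy communication networks.
arXiv:2502.03859, 2025.

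\bibitem[Hassibi et~al.(1999)]{hassibi}
A. Hassibi, S.~P. Boyd and J.~P. How.
Control of asynchronous dynamical systems with rate constraints on events.
In \emph{Proc. IEEE Conference on Decision and Control}, pages 1345--1351, 1999.

\bibitem[Hristu-Varsakelis(2001)]{hristu}
D. Hristu-Varsakelis.
Feedback control systems as users of a shared network: communication sequences
that guarantee stability.
In \emph{Proc. IEEE Conference on Decision and Control}, 2001.

\bibitem[Kundu(2020)]{jamming}
A. Kundu.
Scheduling networked control systems under jamming attacks.
arXiv:2002.01757, 2020.

\bibitem[Kundu and Quevedo(2020)]{kq}
A. Kundu and D.~E. Quevedo.
Stabilizing scheduling policies for networked control systems.
\emph{IEEE Transactions on Control of Network Systems}, 2020. arXiv:1901.08353.

\bibitem[Lin et~al.(2005)]{lin}
H. Lin, G. Zhai, L. Fang and P.~J. Antsaklis.
Stability and \(H_\infty\) performance preserving scheduling policy for networked
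control systems.
In \emph{Proc. 16th IFAC World Congress}, Prague, 2005.

\bibitem[McNaughton(1959)]{mcnaughton}
R. McNaughton.
Scheduling with deadlines and loss functions.
\emph{Management Science}, 6(1):1--12, 1959.

\bibitem[Zhang et~al.(2001)]{zhang}
W. Zhang, M.~S. Branicky and S.~M. Phillips.
Stability of networked control systems.
\emph{IEEE Control Systems Magazine}, 21(1):84--99, 2001.

\end{thebibliography}
\end{document}
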